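# A sharp pointwise condition for the multiplier rule in semivectorial bilevel optimization with a convex lower level

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dempe, Gadhi and Zemkoho obtained necessary optimality conditions for the optimistic bilevel problem with a convex multiobjective lower level, assuming a weak basic constraint qualification or partial calmness. We prove a Karush-Kuhn-Tucker-type rule without calmness, inner semicompactness or constant rank assumptions. The upper-level objective is locally Lipschitz, the other data are $C^1$, the lower-level gradients are differentiable at the reference point, and the Mangasarian-Fromovitz condition holds at both levels. The rule is then valid for a given scalarization weight if the ordinary second-order sufficient condition holds at that one point for all associated multipliers. No weaker condition on the lower-level problem at the reference parameter has this consequence. The rule refines M-stationarity, and it covers problems for which no power of the value function gap is an exact penalty. When the critical cone is trivial, as it is under the weak basic constraint qualification, we recover the first-order system of Dempe, Gadhi and Zemkoho.

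**Keywords:** Semivectorial bilevel optimization, weakly efficient solution, constraint qualification, M-stationarity, fixed point theorem

**Mathematics Subject Classification:** 90C29, 90C31, 90C33, 90C46

## 1 Introduction

The subject of this paper is the optimistic bilevel program

$$\min_{x,z}\ F(x,z)\quad\text{subject to}\quad x\in X,\ z\in\Psi_{\rm wef}(x),\tag{1.1}$$

in which $\Psi_{\rm wef}(x)$ is the set of weakly efficient solutions of

$$\mathbb R^l_+\text{-}\min_z\ f(x,z)\quad\text{subject to}\quad z\in K(x).\tag{1.2}$$

Here $X:=\{x\in\mathbb R^n\mid G(x)\le0\}$ and $K(x):=\{z\in\mathbb R^m\mid g(x,z)\le0\}$. Our *standing assumptions* are that $F$ is locally Lipschitz, that $G,f,g$ are $C^1$, and that all $f_k(x,\cdot)$ and $g_i(x,\cdot)$ are convex for $x\in X$.

Bonnel [5] gave optimality conditions for (1.1) in terms of contingent derivatives. Dempe, Gadhi and Zemkoho [7] obtained conditions in terms of the data by combining scalarization with the optimal value reformulation. Their main results [7, Theorems 4.3 and 4.5] use the weak basic constraint qualification (CQ), and a variant [7, Theorem 4.7] uses the partial calmness of Ye and Zhu [22]. Later work clarified the role of the weights [4, 8], avoided scalarization [16] and, for one objective, removed inner semicontinuity [3]. The multiplier rules in [3, 4, 16] again rest on forms of calmness.

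Henrion and Surowiec [15] showed that partial calmness is very restrictive for smooth convex lower levels. The usual alternative is M-stationarity for the Karush-Kuhn-Tucker (KKT) or generalized equation reformulation. It is known in the absence of abnormal multipliers [18, 21], under calmness [1, 21], under directional metric subregularity [2, 11], and under a Guignard-type CQ [10]. Sharper conditions are due to Gfrerer and Ye [12], for a fixed lower-level feasible set under metric subregularity, and to Harder [14], under the Guignard-type CQ. The standard way to verify such hypotheses from the lower level alone combines linear independence of the active gradients with the *strong* second-order sufficient condition.

Our aim is to replace the weak basic CQ by a pointwise condition that does not imply calmness. Assuming the Mangasarian-Fromovitz CQ (MFCQ) at both levels, and that $\nabla_zf$ and $\nabla_zg$ are differentiable at the reference point, we prove the following.

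- A KKT-type rule, whose adjoint vector is a critical direction of (1.2), holds under a CQ that tests critical directions only. The *ordinary* second-order sufficient condition, imposed for all multipliers, implies this CQ (Theorem 4.2).
- If there is no nonzero critical direction, the first-order system of [7] holds for suitable weights (Theorem 4.6). This needs no second derivatives and includes the case of the weak basic CQ.
- Among conditions on the lower-level problem at the reference parameter, the second-order condition and the absence of critical directions are also necessary for the respective conclusions (Theorem 4.7).

Example 4.4 satisfies our assumptions and violates the CQs listed above. To our knowledge, Theorem 4.2 is new even for $l=1$. It does not replace [7, Theorem 4.7], which allows nondifferentiable lower-level data.

The proof uses a fixed point theorem. This technique for multiplier rules was used by Halkin [13]. The sign pattern in our rule is one of those introduced by Harder [14], who derived it for a linearized problem from the Poincaré-Miranda theorem. Our fixed point acts on the nonlinear problem, and it selects the sign pattern, the lower-level multiplier and a comparison point together.

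Section 2 collects the tools, and Section 3 recalls the reformulations and examines the weak basic CQ. The main results are in Section 4. Section 5 treats linear lower-level problems.

## 2 Preliminaries

### 2.1 Multiobjective optimization

A point $z\in K(x)$ is weakly efficient if no $w\in K(x)$ satisfies $f_k(x,w)<f_k(x,z)$ for all $k$. Put $Y:=\{y\in\mathbb R^l_+\mid\|y\|=1\}$. Let $\Psi(x,y)$ and $\varphi(x,y)$ be the solution set and the optimal value of minimizing $\langle y,f(x,\cdot)\rangle$ over $K(x)$. By convexity [9],

$$\Psi_{\rm wef}(x)=\bigcup_{y\in Y}\Psi(x,y)\qquad(x\in X).\tag{2.1}$$

Fix $\bar x\in X$ and $\bar z\in K(\bar x)$. Let $I$ and $J$ be the active index sets of $g$ and $G$, and write

$$E:=\nabla_zf(\bar x,\bar z),\qquad A:=\nabla_zg_I(\bar x,\bar z),\qquad B:=\nabla_xg_I(\bar x,\bar z),$$

$$T:=\{\xi\mid\nabla G_J(\bar x)\xi\le0\},\qquad N:=\{\nabla G_J(\bar x)^\top\alpha\mid\alpha\ge0\}.$$

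Thus $N$ is the polar cone of $T$. As in [7], *lower-level* and *upper-level regularity* mean the MFCQ:

$$A^\top\gamma=0,\ \gamma\ge0\ \Longrightarrow\ \gamma=0,\tag{2.2}$$

$$\nabla G_J(\bar x)^\top\alpha=0,\ \alpha\ge0\ \Longrightarrow\ \alpha=0.\tag{2.3}$$

The Lagrangian, the multiplier set for a weight $y$, and the critical cone are

$$L(x,y,z,\gamma):=\langle y,f(x,z)\rangle+\langle\gamma,g_I(x,z)\rangle,$$

$$\Lambda(y):=\{\gamma\in\mathbb R^I_+\mid E^\top y+A^\top\gamma=0\},\qquad C:=\{d\in\mathbb R^m\mid Ed\le0,\ Ad\le0\}.$$

Under (2.2), $\bar z\in\Psi(\bar x,y)$ if and only if $\Lambda(y)\neq\emptyset$, and this set is compact. If $y\in Y$, $\gamma\in\Lambda(y)$ and $d\in C$, then $\langle y,Ed\rangle+\langle\gamma,Ad\rangle=0$ is a sum of nonpositive terms. Hence

$$y_k(Ed)_k=0\ \text{ for all }k,\qquad\gamma_i(Ad)_i=0\ \text{ for all }i\in I.\tag{2.4}$$

### 2.2 Tools from variational analysis

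We write $\partial$ and $N_\Omega$ for the basic subdifferential and normal cone [20], and $\overline\partial F$ for the Clarke subdifferential of $F$ at $(\bar x,\bar z)$. The latter is convex and compact. Its support function $F^\circ$ satisfies [6]

$$\limsup_{t\downarrow0,\ \delta'\to\delta}\frac{F((\bar x,\bar z)+t\delta')-F(\bar x,\bar z)}{t}\le F^\circ(\delta).\tag{2.5}$$

The symbol $\Pi_S$ denotes the Euclidean projection onto a closed convex set $S$, $\mathbb B$ a closed unit ball, and $v_+$ the componentwise positive part of $v$. Recall that $s=\Pi_S(s+v)$ if and only if $s$ maximizes $\langle v,\cdot\rangle$ over $S$.

**Lemma 2.1** (projection onto a moving polyhedron [23])**.** *For every matrix $D$, the projection of $a$ onto $\{w\mid Dw\le b\}$ is a globally Lipschitz function of $(a,b)$ on the set of pairs for which this polyhedron is nonempty.*

We also use Kakutani's theorem: a set-valued map of a nonempty compact convex subset of a Euclidean space into itself, with closed graph and nonempty convex values, has a fixed point.

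## 3 Reformulations of the problem

Let $(\bar x,\bar z)$ be a local solution of (1.1). By (2.1), there is $\bar y\in Y$ with $\bar z\in\Psi(\bar x,\bar y)$. For every such weight, $(\bar x,\bar y,\bar z)$ is a local solution of

$$\min_{x,y,z}\ F(x,z)\quad\text{subject to}\quad(x,y)\in X\times Y,\ z\in\Psi(x,y);\tag{3.1}$$

see [7, Proposition 3.2(i)]. Necessary conditions for (3.1) therefore apply to (1.1).

The KKT reformulation replaces $z\in\Psi(x,y)$ by its KKT system and treats the multiplier as a variable. The optimal value reformulation writes the constraints as $(x,y,z)\in\Omega$ and $\mathcal G(x,y,z)\le0$, where

$$\mathcal G(x,y,z):=\langle y,f(x,z)\rangle-\varphi(x,y),\qquad\Omega:=\{(x,y,z)\in X\times Y\times\mathbb R^m\mid z\in K(x)\}.$$

*Partial calmness* means that $(\bar x,\bar y,\bar z)$ locally minimizes $F+r\mathcal G$ on $\Omega$ for some $r>0$. The *weak basic CQ* is

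$$\partial\mathcal G(\bar x,\bar y,\bar z)\cap-\operatorname{bd}N_\Omega(\bar x,\bar y,\bar z)=\emptyset.\tag{3.2}$$

The other assumptions of [7] make $\mathcal G$ Lipschitz near the reference point.

**Proposition 3.1** (consequences of the weak basic CQ)**.** *Let $(\bar x,\bar y,\bar z)$ be feasible for (3.1), let $\mathcal G$ be Lipschitz near this point, and let (3.2) hold.*

(i) *For every vector $v$ there is $r>0$ with $0\in v+r\partial\mathcal G(\bar x,\bar y,\bar z)+N_\Omega(\bar x,\bar y,\bar z)$.*

(ii) *Under (2.2) and (2.3), we have $C=\{0\}$, and some $\gamma\in\Lambda(\bar y)$ has only positive entries.*

*Proof.* (i) The point minimizes $\mathcal G$ on $\Omega$, so $-u\in N_\Omega$ for some $u\in\partial\mathcal G$. By (3.2), $-u$ is interior to the cone $N_\Omega$. Thus $-u-v/r\in N_\Omega$ for large $r$.

(ii) The $z$-component of $u$ is $E^\top\bar y$. The $z$-components of elements of $N_\Omega$ belong to $A^\top\mathbb R^I_+$ by [20, Theorem 6.14]. So $-E^\top\bar y$ is interior to $A^\top\mathbb R^I_+$. Hence $A$ has rank $m$, and $-E^\top\bar y=A^\top\gamma$ for some $\gamma$ with positive entries. By (2.4), every $d\in C$ satisfies $Ad=0$, so $d=0$. ∎

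Part (i) uses neither convexity nor smoothness. The systems in [7, Theorems 4.3 and 4.5] follow from that inclusion by calculus alone, with $v$ a subgradient of $F$. Under (3.2) they are therefore solvable for every objective, whether or not the point is optimal. A different CQ is needed to exclude any point.

## 4 Necessary optimality conditions

Let $(\bar x,\bar y,\bar z)$ be feasible for (3.1), and consider the assumption

$$\nabla_zf\text{ and }\nabla_zg\text{ are Fréchet differentiable at }(\bar x,\bar z).\tag{4.1}$$

Denote by $H(\gamma)=[H_x(\gamma),H_z(\gamma)]$ the Jacobian of $(x,z)\mapsto\nabla_zL(x,\bar y,z,\gamma)$ at $(\bar x,\bar z)$. Our multiplier rule is the following system in $d\in\mathbb R^m$ and $\nu\in\mathbb R^I$:

$$H(\gamma)^\top d\in\overline\partial F+(B^\top\nu,A^\top\nu)+N\times\{0\},\tag{4.2}$$

$$d\in C,\qquad\nu_i(Ad)_i\le0\quad(i\in I).\tag{4.3}$$

For a prescribed $\bar\gamma\in\Lambda(\bar y)$, the multiplier $\gamma$ will be found in

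$$\Lambda(\bar y,\bar\gamma):=\{\gamma\in\Lambda(\bar y)\mid B^\top(\bar\gamma-\gamma)\in N\}.$$

The CQ at $\bar\gamma$ requires that, for all $\gamma\in\Lambda(\bar y,\bar\gamma)$,

$$\big[\,H(\gamma)^\top d\in(B^\top\nu,A^\top\nu)+N\times\{0\}\ \text{ and (4.3)}\,\big]\ \Longrightarrow\ d=0.\tag{4.4}$$

It tests only $d\in C$, and it does not require $\nu=0$. We shall see that it follows from

$$\langle d,H_z(\gamma)d\rangle>0\quad\text{for all }\gamma\in\Lambda(\bar y)\text{ and }d\in C\setminus\{0\}.\tag{4.5}$$

For $l=1$, this is the usual second-order sufficient condition, imposed at all multipliers as in [19]. It holds, for instance, if one objective with $\bar y_k>0$ has a positive definite Hessian in $z$ at $(\bar x,\bar z)$.

The main work is in the next lemma, which does not use optimality.

**Lemma 4.1** (construction of comparison points)**.** *Assume (2.2), (2.3) and (4.1), and fix $\bar\gamma\in\Lambda(\bar y)$ and $R>0$. There exist $\gamma\in\Lambda(\bar y,\bar\gamma)$, $c\in\overline\partial F$, $d\in R\mathbb B$, $\nu\in\mathbb R^I$, $\delta\in\mathbb R^{n+m}$ and $\sigma\in\mathbb R^m$ with the following properties.*

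(i) *$H(\gamma)^\top d-c-\delta\in(B^\top\nu,A^\top\nu)+N\times\{0\}$, and $\nu_i\ge0$ whenever $\bar\gamma_i=0$ and $(Ad)_i<0$.*

(ii) *$\|\delta\|^2+\|(Ed)_+\|^2+\|(Ad)_+\|^2+F^\circ(\delta)+R\|\sigma\|\le0$.*

(iii) *Along a sequence $t\downarrow0$ there are $x_t\in X$, $z_t\in K(x_t)$, $y_t\ge0$ and $\gamma_t\ge0$ with $\langle\gamma_t,g_I(x_t,z_t)\rangle=0$ and*

$$y_t\to\bar y,\qquad\frac{(x_t-\bar x,z_t-\bar z)}t\to\delta,\qquad\frac{\nabla_zL(x_t,y_t,z_t,\gamma_t)}t\to\sigma.$$

*If $\|d\|<R$, then $\nabla_zL(x_t,y_t,z_t,\gamma_t)=0$ along this sequence.*

*Proof.* **Step 1: the domain.** The set $\Gamma:=\{\gamma\ge0\mid\|A^\top(\gamma-\bar\gamma)\|\le1\}$ is convex, and it is compact by (2.2). Let $M_0$ bound $\|H(\gamma)^\top d-c\|$ for $\gamma\in\Gamma$, $d\in R\mathbb B$ and $c\in\overline\partial F$. Choose $b^*>M_0\|\nabla g_i(\bar x,\bar z)\|$ for all $i\in I$, and put

$$\mathcal B:=\{b\in[0,b^*]^I\mid b_i=0\text{ if }\bar\gamma_i>0\},\qquad Z:=\overline\partial F\times R\mathbb B\times\mathcal B\times\Gamma\times\mathbb B,$$

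where the last ball lies in $\mathbb R^I$. For $\pi=(c,d,b,\gamma,\rho)\in Z$ define

$$P(b):=\{(\delta_x,\delta_z)\mid\delta_x\in T,\ -b\le B\delta_x+A\delta_z\le0\},$$

$$\delta:=\Pi_{P(b)}(H(\gamma)^\top d-c),\quad\eta:=(Ed)_+,\quad\zeta:=(Ad)_+,\quad e:=\Pi_T(B^\top(\bar\gamma-\gamma)).$$

These vectors depend continuously on $\pi$ by Lemma 2.1. Since $0\in P(b)$,

$$\|\delta\|^2\le\langle H(\gamma)^\top d-c,\delta\rangle,\qquad\text{so that}\quad\|\delta\|\le M_0.\tag{4.6}$$

**Step 2: the trial points.** By (2.3), there is $e_0$ with $\nabla G_j(\bar x)e_0\le-1$ for all $j\in J$. For $t,\varepsilon\in(0,1]$ set

$$\xi:=\delta_x+\sqrt\varepsilon\,e+\varepsilon e_0,\qquad a:=\delta_z+A^\top(\zeta+\bar\gamma/t).$$

Let $\omega$ be the projection of $a$ onto $\{w\mid B\xi+Aw+\rho\le0\}$. This polyhedron is nonempty by (2.2).

The projection of $A^\top(\zeta+\bar\gamma/t)$ onto $\{w\mid Aw\le0\}$ is $0$, because $\zeta+\bar\gamma/t\ge0$. Lemma 2.1 therefore gives $\|(\xi,\omega)\|\le M$, with $M$ independent of $\pi$, $t$ and $\varepsilon$.

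From now on take

$$\varepsilon:=t+\max_{\|(u,w)\|\le M}\left(\Big\|\frac{g_I(\bar x+tu,\bar z+tw)}t-Bu-Aw\Big\|+\Big\|\frac{G_J(\bar x+tu)}t-\nabla G_J(\bar x)u\Big\|\right).$$

Then $\varepsilon\to0$ as $t\downarrow0$, and we consider only $t$ so small that $\varepsilon\le1$. Put

$$x:=\bar x+t\xi,\qquad y:=\bar y+t\eta,\qquad z:=\bar z+t\omega.$$

For $j\in J$ we have $G_j(x)/t\le\nabla G_j(\bar x)\xi+\varepsilon\le0$. The inactive constraints of both levels remain inactive for small $t$, uniformly on $Z$. In particular, $x\in X$.

**Step 3: the fixed point.** Assign to $\pi$ all tuples $(c',d',b',\gamma',\rho')$ such that

$$c'=\Pi_{\overline\partial F}(c+\delta),\qquad d'=\Pi_{R\mathbb B}\big(d-\nabla_zL(x,y,z,\gamma)/t\big),$$

$$b'=\Pi_{\mathcal B}(b-Ad),\qquad\rho'=g_I(x,z)/t-B\xi-A\omega,$$

$$\gamma'\ge0,\qquad A^\top(\gamma'-\bar\gamma)=t(\delta_z-\omega+A^\top\zeta),\qquad\langle\gamma',B\xi+A\omega+\rho\rangle=0.$$

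The last line says that $\gamma'/t$ is a Lagrange multiplier of the projection defining $\omega$. Its solutions thus form a nonempty convex set. This set lies in $\Gamma$ for small $t$, because $\delta_z-\omega+A^\top\zeta$ is uniformly bounded. Also $\|\rho'\|\le\varepsilon\le1$. The map therefore sends $Z$ into itself, and it has a closed graph by continuity.

Kakutani's theorem gives a fixed point $\pi_t$ for every small $t$. At this point, omitting the index $t$, we have $\|\rho\|\le\varepsilon$ and

$$\langle c,\delta\rangle=F^\circ(\delta),\qquad\langle d,\nabla_zL(x,y,z,\gamma)\rangle=-R\|\nabla_zL(x,y,z,\gamma)\|,\tag{4.7}$$

$$g_I(x,z)/t=B\xi+A\omega+\rho\le0,\qquad\langle\gamma,g_I(x,z)\rangle=0,\tag{4.8}$$

$$A^\top(\gamma-\bar\gamma)=t(\delta_z-\omega+A^\top\zeta).\tag{4.9}$$

For indices with $\bar\gamma_i=0$, the equation $b=\Pi_{\mathcal B}(b-Ad)$ gives

$$(Ad)_i>0\Rightarrow b_i=0,\qquad(Ad)_i<0\Rightarrow b_i=b^*.\tag{4.10}$$

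**Step 4: estimates at the fixed point.** If $\zeta_i+\bar\gamma_i/t>0$, then $b_i=0$, and so $(B\delta_x+A\delta_z)_i=0$. Hence $\delta_z$ is the projection of $a$ onto $\{w\mid B\delta_x+Aw\le0\}$, with multiplier $\zeta+\bar\gamma/t$. Lemma 2.1 yields

$$(\xi,\omega)-\delta=O(\sqrt\varepsilon).\tag{4.11}$$

Using (4.1), the identity $E^\top\bar y=-A^\top\bar\gamma$, and then (4.9) and (4.11), we obtain

$$\begin{aligned}\nabla_zL(x,y,z,\gamma)&=A^\top(\gamma-\bar\gamma)+tH(\gamma)(\xi,\omega)+tE^\top\eta+o(t)\\&=t\big(H(\gamma)\delta+E^\top\eta+A^\top\zeta\big)+o(t).\end{aligned}\tag{4.12}$$

Next, (4.8) and $\bar\gamma\ge0$ give

$$\begin{aligned}0&\le\langle\gamma-\bar\gamma,B\xi+A\omega+\rho\rangle\\&=\langle\gamma-\bar\gamma,B\delta_x+A\delta_z\rangle+\sqrt\varepsilon\,\langle B^\top(\gamma-\bar\gamma),e\rangle+\langle A^\top(\gamma-\bar\gamma),\omega-\delta_z\rangle+O(\varepsilon).\end{aligned}$$

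The first term in the last line is nonpositive, since $B\delta_x+A\delta_z$ is nonpositive and vanishes on the support of $\bar\gamma$. The second equals $-\sqrt\varepsilon\|e\|^2$, since $e$ is a projection onto a cone. The third is $O(t)$ by (4.9), and $t\le\varepsilon$. Hence $e\to0$.

**Step 5: passage to the limit.** Choose $t\downarrow0$ along which $\pi_t$ converges, and now write $(c,d,b,\gamma,\rho)$ for the limit. Let $\delta,\eta,\zeta,e$ be the associated vectors from Step 1. Relation (4.9) gives $\gamma\in\Lambda(\bar y)$, and $e=0$ gives $B^\top(\bar\gamma-\gamma)\in N$. So $\gamma\in\Lambda(\bar y,\bar\gamma)$.

Put $\sigma:=H(\gamma)\delta+E^\top\eta+A^\top\zeta$. The first part of (iii) follows from (4.8), (4.11) and (4.12). If $\|d\|<R$, then $\|d_t\|<R$ after discarding finitely many terms, and (4.7) forces $\nabla_zL=0$.

We have $\|\eta\|^2=\langle d,E^\top\eta\rangle$ and $\|\zeta\|^2=\langle d,A^\top\zeta\rangle$. Adding these identities to (4.6) and using the limit of (4.7), we get

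$$\|\delta\|^2+\|\eta\|^2+\|\zeta\|^2+F^\circ(\delta)\le\langle d,\sigma\rangle=-R\|\sigma\|.$$

This is (ii).

Finally, the KKT conditions of the projection defining $\delta$ give the inclusion in (i), where $\nu_i<0$ is possible only if $(B\delta_x+A\delta_z)_i=-b_i$. The equation $b=\Pi_{\mathcal B}(b-Ad)$ survives in the limit, and so does (4.10). If $\bar\gamma_i=0$ and $(Ad)_i<0$, then $b_i=b^*>|(B\delta_x+A\delta_z)_i|$, whence $\nu_i\ge0$. ∎

We can now prove the main result.

**Theorem 4.2** (optimality conditions without calmness)**.** *Let $(\bar x,\bar y,\bar z)$ be a local solution of (3.1) at which (2.2), (2.3) and (4.1) hold. For every $\bar\gamma\in\Lambda(\bar y)$ satisfying (4.4), there exist $\gamma\in\Lambda(\bar y,\bar\gamma)$, $d$ and $\nu$ that solve (4.2)–(4.3). If (4.5) holds, then every $\bar\gamma\in\Lambda(\bar y)$ satisfies (4.4).*

*Proof.* Apply Lemma 4.1 with $R=1,2,\dots$, and index its output by $R$. Put $\kappa:=\max\{\|c\|\mid c\in\overline\partial F\}$. By (ii),

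$$\big\|\big(\delta_R,(Ed_R)_+,(Ad_R)_+\big)\big\|\le\kappa.\tag{4.13}$$

Suppose that $\|d_R\|=R$ for all $R$. Along a subsequence, $d_R/R$ tends to a unit vector $d$, $\gamma_R$ tends to some $\gamma\in\Lambda(\bar y,\bar\gamma)$, and the set $S:=\{i\mid\bar\gamma_i=0,\ (Ad_R)_i<0\}$ is constant. By (4.13), $d\in C$. By (i), the vectors $(H(\gamma_R)^\top d_R-c_R-\delta_R)/R$ lie in the cone

$$\{(B^\top\nu,A^\top\nu)\mid\nu_i\ge0\text{ for }i\in S\}+N\times\{0\}.$$

This cone is polyhedral, hence closed, so it contains their limit $H(\gamma)^\top d$. If $(Ad)_i<0$, then $\bar\gamma_i=0$ by (2.4), and so $i\in S$. Thus (4.3) holds for the corresponding $\nu$, which contradicts (4.4).

Hence $\|d_R\|<R$ for some $R$, which we now fix and drop from the notation. The points in (iii) then satisfy the lower-level KKT conditions exactly. By convexity, $z_t\in\Psi(x_t,y_t/\|y_t\|)$. Local optimality and (2.5) give $F^\circ(\delta)\ge0$. Now (ii) forces $\delta=0$ and $d\in C$. Together with (2.4), property (i) becomes (4.2)–(4.3).

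For the last assertion, take the inner product of the inclusion in (4.4) with $(0,d)$. This gives $\langle d,H_z(\gamma)d\rangle=\langle\nu,Ad\rangle\le0$, so $d=0$ under (4.5). ∎

**Remark 4.3** (comparison with M-stationarity)**.** Let $F$ be $C^1$. M-stationarity of the KKT reformulation at $\gamma$ consists of (4.2), $Ed\le0$, and the conditions

- $(Ad)_i=0$ if $\gamma_i>0$;
- $\nu_i(Ad)_i=0$ or $(Ad)_i<0<\nu_i$ if $\gamma_i=0$.

Our rule implies this and also excludes $(Ad)_i>0$.

The classical CQ requires that the homogeneous M-stationarity system at $\bar\gamma$ have only the zero solution. It implies $\Lambda(\bar y,\bar\gamma)=\{\bar\gamma\}$, as one sees by taking $d=0$ and $\nu=\gamma-\bar\gamma$. It then implies (4.4). So Theorem 4.2 has a weaker hypothesis and a stronger conclusion than the classical result.

**Example 4.4** (failure of the earlier CQs)**.** Let $X=\mathbb R$ and $g(x,z)=(-z_1,-z_2)$ with $z\in\mathbb R^3$. Put $\chi(x):=\exp(-1/x^2)$, $\chi(0):=0$, and

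$$f_{1,2}(x,z):=\tfrac12(z_1+z_2-x)^2+\tfrac12\chi(x)(z_1-z_2)^2+\tfrac12(z_3\mp1)^2,$$

$$F(x,z):=-x+4z_1-z_2+z_3^2.$$

Then $\Psi_{\rm wef}(x)=\{(x_+/2,x_+/2,s)\mid|s|\le1\}$, and the origin is the unique global solution of (1.1). There we have $\bar y=(1,1)/\sqrt2$, $\Lambda(\bar y)=\{0\}$ and $C=\mathbb R^2_+\times\{0\}$. On $C$, $\langle d,H_z(0)d\rangle=\sqrt2(d_1+d_2)^2$, so (4.5) holds. The rule is satisfied by $d=(1/\sqrt2,0,0)$ and $\nu=(3,-2)$.

The system of [7, Theorem 4.3] fails. Indeed, $\Psi(0,\bar y)=\{0\}$ and $B=0$, so it would require $\nabla_xF=0$.

At $x=t>0$, $y=\bar y$, $z=(0,t,0)$, we have $F=-2t$ and $\mathcal G=\chi(t)t^2/\sqrt2$. Hence $F+r\mathcal G^\theta$ is not locally minimized on $\Omega$ for any $r,\theta>0$. The same ray, with zero multiplier, is a feasible descent direction of the linearized complementarity problem. So the Guignard-type CQ of [10, 14] fails, and with it calmness of the KKT reformulation and the classical CQ.

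Directional metric subregularity fails too. Every linearized feasible direction with $\nabla F\cdot\delta\le0$ satisfies $\delta_{z_1}+\delta_{z_2}=\delta_x\ge0$ and leaves the multiplier unchanged. It is therefore a limit of linearized feasible directions with $\delta_x>0$ and $\delta_{z_1}\ne\delta_{z_2}$. Along these, with $y$ adjusted to $z_3$, the KKT residual is smaller than any power of $t$. The distance to the feasible set, on which $z_1=z_2$, is of order $t$.

**Remark 4.5** (variants of the hypotheses)**.**

(a) Partial calmness can replace (4.4), provided a fixed ball meets $\Psi(x,y)$ for all $(x,y)\in X\times Y$ near $(\bar x,\bar y)$. Indeed, convexity of $L$ in $z$ then gives
$$\mathcal G(x_t,y_t/\|y_t\|,z_t)\le D\|\nabla_zL(x_t,y_t,z_t,\gamma_t)\|$$
for small $t$, with $D$ independent of $R$. So $F^\circ(\delta)+rD\|\sigma\|\ge0$. For $R\ge rD$, Lemma 4.1(ii) yields $\delta=0$ and $d\in C$.

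(b) Convexity cannot simply be dropped. Let $l=1$, $X=\mathbb R^2$, $g(x,z)=-z$, and
$$f=\t\frac12(z_1+z_2)^2+z_1z_2-\langle x,z\rangle,\qquad F=2(z_1+z_2)-x_1-x_2.$$
Lower-level solutions satisfy $z_1+z_2=\max\{x_1,x_2,0\}$, so the origin is optimal, and (4.5) holds there. But (4.2) forces $d=(1,1)$ and $\nu=(-1,-1)$, which violates (4.3).

We return to the first-order conditions of [7]. Their shortest form [7, Remark 4.4] asks for $r\ge0$, $\beta\in\mathbb R^I_+$ and $\gamma\in\Lambda(\bar y)$ with

$$0\in\overline\partial F+\big(B^\top(\beta-r\gamma),\ rE^\top\bar y+A^\top\beta\big)+N\times\{0\}.\tag{4.14}$$

For smooth $F$, this is the system of [7, Theorem 4.3] with all $n+l+1$ auxiliary points equal to $\bar z$. The next result does not assume (4.1).

**Theorem 4.6** (first-order conditions for a trivial critical cone)**.** *Let $(\bar x,\bar z)$ be a local solution of (1.1) satisfying (2.2), (2.3) and $C=\{0\}$. Then there are $\bar y\in Y$ and $\gamma\in\Lambda(\bar y)$ with $\gamma_i>0$ for all $i\in I$. For every such pair, (4.14) holds with some $r>0$ and $\beta\ge0$.*

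*Proof.* Since $C=\{0\}$, Stiemke's theorem gives vectors $\bar y,\gamma$ with positive entries and $E^\top\bar y+A^\top\gamma=0$. We normalize $\bar y$.

Let $\delta_x\in T$ and $B\delta_x+A\delta_z=0$. By the two regularity conditions, there are $x_t\in X$ and $z_t\in K(x_t)$ with $(x_t,z_t)=(\bar x,\bar z)+t\delta+o(t)$. Then $g_I(x_t,z_t)=o(t)$. Put
$$W_t:=\{w\in K(x_t)\mid f(x_t,w)\le f(x_t,z_t)\}.$$
For $w\in W_t$, convexity gives

$$\nabla_zf(x_t,z_t)(w-z_t)\le0,\qquad\nabla_zg_I(x_t,z_t)(w-z_t)\le-g_I(x_t,z_t).$$

As $C=\{0\}$ and the gradients are continuous, there is $\mu>0$ such that, for small $t$, some component on the left is at least $\mu\|w-z_t\|$. Thus $W_t$ is compact and lies within $o(t)$ of $z_t$. A minimizer of $\sum_kf_k(x_t,\cdot)$ over $W_t$ belongs to $\Psi_{\rm wef}(x_t)$. Local optimality and (2.5) give $F^\circ(\delta)\ge0$.

The convex function $F^\circ$ is therefore minimized at $0$ on the polyhedral cone of all such $\delta$. Hence $0\in\overline\partial F+(B^\top\nu,A^\top\nu)+N\times\{0\}$ for some $\nu$. Take $\beta:=\nu+r\gamma$ with $r$ large. ∎

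By Proposition 3.1(ii), the weak basic CQ implies the additional hypothesis of this theorem, and its weight $\bar y$ is among those covered.

To show that (4.5) and $C=\{0\}$ cannot be weakened, fix convex $C^1$ maps $f^0,g^0$ on $\mathbb R^m$ and a point $\bar z$ with $g^0(\bar z)\le0$. Assume that both maps are twice differentiable at $\bar z$, that (2.2) holds, and that $\Lambda(\bar y)\neq\emptyset$ for a given $\bar y\in Y$. Call a problem (1.1), with any $n$, an *extension* of these data if

- it satisfies the standing assumptions, (2.3) and (4.1);
- $f(\bar x,\cdot)=f^0$ and $g(\bar x,\cdot)=g^0$;
- $(\bar x,\bar z)$ is a local solution.

The objects $C$, $\Lambda(\bar y)$ and $H_z(\gamma)$ are the same for all extensions.

**Theorem 4.7** (sharpness)**.**

(i) *Condition (4.5) holds if and only if, in every extension and for every $\bar\gamma\in\Lambda(\bar y)$, system (4.2)–(4.3) is solvable with some $\gamma\in\Lambda(\bar y,\bar\gamma)$.*

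(ii) *$C=\{0\}$ if and only if, in every extension, system (4.14) is solvable for some weight.*

*Proof.* Theorems 4.2 and 4.6 give the "only if" parts. For the converses, assume $\bar z=0$.

(i) Let $\bar\gamma\in\Lambda(\bar y)$ and a unit vector $d\in C$ violate (4.5). Consider the functions $f_k^0$ and $g_i^0$, $i\in I$. Call such a function $h$ *weighted* if its coefficient $\bar y_k$ or $\bar\gamma_i$ is positive.

All the Hessians are symmetric and positive semidefinite, so $\nabla^2h(0)d=0$ for weighted $h$. Together with (2.4), this gives $\nabla h(z)d=o(\|z\|)$. For the other functions, $\nabla h(z)d\le M\|z\|$ near $0$ with some $M>0$.

Let $\mu(s)$ be the supremum of $|\nabla h(z)d|/\|z\|$ over weighted $h$ and $0<\|z\|\le s$, and let $\mu(0):=0$. This function is continuous and nondecreasing. Put

$$a(s):=\int_0^s\big(4\mu(4|\tau|)+|\tau|\big)\,d\tau.$$

Then $a$ is $C^1$, $a(0)=a'(0)=0$, and $a(s)>2s\mu(2s)$ for $s>0$.

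Take $n=2$, $G(x)=-x_1$, $\bar x=0$ and $F(x,z)=\|z\|-x_1$. Leave the inactive constraints unchanged, and extend the other functions by

$$h(x,z):=\begin{cases}h(z)-a(x_1)\langle d,z\rangle&\text{if }h\text{ is weighted},\\h(z)-3Mx_1\langle d,z\rangle&\text{if }h\text{ is an unweighted objective},\\h(z)-3Mx_1\langle d,z\rangle-x_2&\text{if }h\text{ is an unweighted constraint}.\end{cases}$$

For small $x_1>0$ and $\|z\|\le2x_1$, all these functions satisfy $\nabla_zh(x,z)d<0$. So if $z\in K(x)$ and $\|z\|\le x_1$, then $z+x_1d$ belongs to $K(x)$ and is strictly better in every objective. Hence $F\ge0$ at all feasible points near the origin, and the problem is an extension.

Here $N=\mathbb R_-\times\{0\}$. The $x_2$-component of $B^\top(\bar\gamma-\gamma)\in N$ shows that every $\gamma\in\Lambda(\bar y,\bar\gamma)$ vanishes on the unweighted constraints. The $x_1$-columns of $H(\gamma)$ and $B$ are therefore zero. The $x_1$-component of (4.2) reads $0\in-1+\mathbb R_-$, which is false.

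(ii) Given a unit vector $d\in C$, repeat the construction with all functions treated as unweighted. The $x_1$-column of $B$ is zero, so (4.14) gives the same contradiction for every weight. ∎

## 5 The linear multiobjective lower level

Suppose that $f$ and $g$ are affine in $z$, with coefficients that are $C^1$ in $x$. Then (4.1) is automatic and $H_z=0$.

In [7, Corollary 5.2], first-order conditions are stated for linear lower levels without any CQ on the value function constraint. They rely on a partial calmness claim whose scalar version was refuted in [17]. Some further condition is indeed needed. Take $X=\mathbb R$, $F=x$, $f_1=f_2=x^2z_1$ and $K(x)=\{z\in\mathbb R^2_+\mid z_1+z_2=2\}$. The point $(0,(1,1))$ is a local solution, since $z_1=0$ at every feasible point with $x\ne0$. Yet the $x$-equation of that corollary reads $1=0$.

For problems in inequality form, Theorem 4.2 supplies a condition that can be tested by linear programming.

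**Corollary 5.1** (first-order conditions in the linear case)**.** *In this setting, let $F$ be $C^1$, and let $(\bar x,\bar z)$ be a local solution of (1.1) satisfying (2.3). Assume that the rows of $A$ are linearly independent. Let $\bar y\in Y$ and $\gamma\in\Lambda(\bar y)$, and suppose that no $d\in C\setminus\{0\}$ satisfies $H_x(\gamma)^\top d\in N$. Then there are $r>0$, $\beta\in\mathbb R^I_+$ and $\hat z\in\Psi(\bar x,\bar y)$ with $f(\bar x,\hat z)\le f(\bar x,\bar z)$ such that*

$$0\in\nabla_xF(\bar x,\bar z)+r\nabla_xf(\bar x,\bar z)^\top\bar y+B^\top\beta-r\nabla_xL(\bar x,\bar y,\hat z,\gamma)+N,$$

$$0=\nabla_zF(\bar x,\bar z)+rE^\top\bar y+A^\top\beta.$$

*Thus the system of [7, Theorem 4.3] holds with all auxiliary points equal to $\hat z$.*

*Proof.* We have $\Lambda(\bar y)=\{\gamma\}$. In (4.4), the $z$-component gives $A^\top\nu=0$, hence $\nu=0$. So (4.4) holds, and Theorem 4.2 provides $d$ and $\nu$ satisfying (4.2)–(4.3). In particular, $\nabla_zF+A^\top\nu=0$.

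Let $i\in I$ with $\gamma_i=0$. Choose $u$ such that $Au$ has entry $-1$ at $i$ and zeros elsewhere. Then $\bar z+su\in\Psi(\bar x,\bar y)$ for small $s>0$. Optimality gives $\nu_i=\nabla_zF\cdot u\ge0$. Hence $\beta:=\nu+r\gamma\ge0$ for large $r$.

For large $r$, the point $\hat z:=\bar z+d/r$ lies in $K(\bar x)$ and satisfies $f(\bar x,\hat z)\le f(\bar x,\bar z)$, because $d\in C$. It therefore belongs to $\Psi(\bar x,\bar y)$, and $\gamma$ is a multiplier there by (2.4). Since $\nabla_xL$ is affine in $z$,

$$H_x(\gamma)^\top d=r\nabla_xL(\bar x,\bar y,\hat z,\gamma)-r\nabla_xL(\bar x,\bar y,\bar z,\gamma).$$

Substituting this into (4.2) gives the two stated conditions. ∎
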